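# Spurious Splits in Evolving Data Streams: How Much Drift Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much drift is needed to make a stream decision tree split on an attribute that is independent of the class at every instant. We consider one node, a discrete attribute and independent examples. For the split test of the Hoeffding Adaptive Tree, with uncompressed ADWIN counters and Hoeffding cut thresholds, one change is enough.

We then determine what the best split test can withstand. Let $\rho(\gamma)$ be the least Gini impurity of a distribution with entropy at least $\gamma$. Every test that recognizes all stationary attributes of information gain at least $\gamma$ from $n$ examples is fooled by some stream with $(1+o(1))\,n\rho(\gamma)$ changes. A simple test on consecutive examples withstands $(1-o(1))\,n\rho(\gamma)$ changes. This holds for fixed alphabets and confidence whenever $n\rho(\gamma)/\ln n\to\infty$. If also $\gamma\to0$, the critical speed of gradual drift is $\Theta(\sqrt\gamma)$.

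## 1 Introduction

A learner on a data stream makes its decisions from examples that arrived at different times. If the distribution changes meanwhile, its statistics may describe a relationship that no longer holds, and windows and change detectors are designed to deal with this. But the statistics may also describe a relationship that never held. When an attribute value and a class become frequent during the same periods, they look dependent in the pooled counts even if they are independent at every instant.

The Hoeffding Tree, or VFDT [3], is easily misled in this way. If a binary attribute and the class are both constantly 0 and then both constantly 1, the attribute appears to predict the class perfectly. The same happens inside the sliding window of CVFDT [7]. The Hoeffding Adaptive Tree of Bifet and Gavaldà [2], in its HAT-ADWIN variant, replaces every counter by an adaptive window [1] that discards its past when its average moves. One may hope that this removes the problem.

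In this paper we ask how much drift it takes to produce such a *spurious split*, both for this learner and for the best possible one.

In Section 3 we show that one change suffices to fool the split test of HAT-ADWIN. The reason is particular to its design. A rare cell of the table keeps its old value after the neighbouring cells have forgotten theirs.

In Section 4 we answer the question for arbitrary tests. The rate of drift needed to imitate a given joint distribution, measured as in Section 2.1, is exactly twice the sum of the absolute $2\times2$ minors of its table. Holevo's bound from quantum information theory then gives the exact worst case in terms of information gain. In Section 5 we return to ADWIN and show that synchronizing its windows is almost optimal against abrupt changes, though not against gradual ones.

The following table summarizes the results at the sensitivity $\epsilon=\sqrt{R^2\ln(1/\delta)/(2n)}$ of the Hoeffding test. The alphabets and $\delta$ are fixed, and $n\to\infty$.

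| Split test | Number of changes | Speed of gradual drift |
|---|---|---|
| HAT-ADWIN | fooled by 1 | fooled by $n^{-3/4}\ln^{3/2}n$ |
| Synchronized ADWIN, at time $t$ | resists $\Omega(\sqrt n/(\ln n\ln t))-1$ | fooled by $n^{-3/4}\ln^{3/2}n$ |
| Best possible | threshold $(1+o(1))\,R\sqrt{8n\ln(1/\delta)}/\ln n$ | threshold $\Theta(n^{-1/4})$ |

The tests in the last row require no guess about the drift.

## 2 A Framework for Irrelevant Attributes

Fix an attribute with $V\ge2$ values and a class with $C\ge2$ values. Put
$$D=VC,\qquad d=\min(V,C),\qquad M=\tbinom V2\tbinom C2 .$$
The examples $(x_t,y_t)$ are independent, with distributions $P_t$ and marginals $p_t$ and $q_t$. The stream is *irrelevant* on an interval $I$ if $P_t(j,k)=p_t(j)q_t(k)$ for all $t\in I$ and all $j,k$.

The information gain, in nats, of a table $P$ with marginals $p,q$ is
$$G(P)=\sum_{j,k}\psi\big(P(j,k),\,p(j)q(k)\big),\qquad \psi(u,v)=u\ln\frac uv-u+v. \tag{1}$$
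From $2(1-\sqrt{v/u})\le\ln(u/v)\le u/v-1$ we get
$$(\sqrt u-\sqrt v)^2\le\psi(u,v)\le (u-v)^2/v. \tag{2}$$
In particular, each term of (1) is a lower bound on the gain.

**2.1 Measures of drift.** For two distributions on the same set, let
$$\|p\wedge p'\|=\sum_{j<j'}|p(j)p'(j')-p(j')p'(j)| .$$
This is the total variation distance between $p\otimes p'$ and $p'\otimes p$. It lies between $\mathrm{TV}(p,p')$ and $\min\{1,2\,\mathrm{TV}(p,p')\}$, and it equals $\mathrm{TV}(p,p')$ for binary variables.

We use three measures of drift, taken over the steps $t,t+1\in I$:

- the *number of changes* $K$, which counts the steps with $P_t\ne P_{t+1}$;
- the *speed* $\Delta$, which is the largest value of $\mathrm{TV}(p_t,p_{t+1})$ or $\mathrm{TV}(q_t,q_{t+1})$;
- the *joint drift* $J=\sum_t\|p_t\wedge p_{t+1}\|\,\|q_t\wedge q_{t+1}\|$.

Note that $J\le K$. A step at which only one marginal moves adds nothing to $J$.

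**2.2 Split tests.** Fix $0<\delta\le1/4$. A *test* is any rule, possibly randomized, that reads $n\ge2$ examples and decides whether to split.

- It is *$\gamma$-sensitive* if it splits with probability at least $1-\delta$ on i.i.d. examples from any $P$ with $G(P)\ge\gamma$.
- It *resists* an irrelevant stream if it splits on that stream with probability at most $\delta$.
- It is *fooled* by an irrelevant stream if it splits on that stream with probability at least $1/2$.

For $0\le\gamma\le\ln d$, define
$$\rho(\gamma)=\min\Big\{1-\sum_i\lambda_i^2\ :\ \lambda\text{ is a distribution on } d \text{ points},\ H(\lambda)\ge\gamma\Big\}.$$
This function is nondecreasing. For $d=2$ it equals $2u(1-u)$, where $h(u)=\gamma$ and $h$ is the binary entropy.

For general $d$, put $u=1-\max_i\lambda_i$. The Gini impurity $1-\sum_i\lambda_i^2$ lies between $\max\{u,2u(1-u)\}$ and $2u$. The entropy lies between $h(u)$ and $h(u)+u\ln d$. Hence, for fixed $d$,
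$$\rho(\gamma)=(2+o(1))\,\gamma/\ln(1/\gamma)\qquad\text{as }\gamma\to0. \tag{3}$$

**2.3 Counts and their expectations.** One standard estimate serves for all our counts.

**LEMMA 2.1.** *Let $N$ be a sum of $[0,1]$-valued variables, with mean $\mu$. Suppose the odd-indexed terms are independent, and so are the even-indexed terms. Then $\Pr[|\sqrt N-\sqrt\mu|\ge b]\le2e^{-b^2/2}$ for every $b>0$.*

*Proof.* A variable $Z\in[0,1]$ satisfies $Ee^{\theta Z}\le\exp((e^\theta-1)EZ)$ for all real $\theta$. By Cauchy–Schwarz, $Ee^{\theta N/2}\le\exp(\mu(e^\theta-1)/2)$. Chernoff's method with $e^\theta=x/\mu$ bounds the tail beyond $x$, on either side of $\mu$, by $e^{-\psi(x,\mu)/2}$. Now use (2). ∎

On an interval we use the $D$ cell counts, the $V+C$ marginal counts, and $2M$ pair counts defined in Section 4. These are at most $D^2$ counts in all. At time $t$ put
$$L=\ln(4D^2t^3/\delta),\qquad b=\sqrt{2L}.$$
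For a test that reads $n$ examples, $t=n$.

Let $\mathcal E$ be the event that $|\sqrt N-\sqrt{EN}|\le b$ for every $t$, every interval ending at $t$, and each of these counts $N$. By Lemma 2.1, $\mathcal E$ fails with probability at most $\sum_t\delta/(2t^2)\le\delta$.

## 3 Spurious Splits in Hoeffding Adaptive Trees

**3.1 ADWIN counters.** We use the uncompressed ADWIN algorithm. After each arrival, it drops the oldest item for as long as some partition $W=W_0W_1$ of its window has two averages differing by more than
$$\epsilon_{cut}=\sqrt{\Lambda\,(1/|W_0|+1/|W_1|)},\qquad \Lambda=c\ln(4|W|/\delta).$$
The constant is $c=1/4$ in [2] and $c=1/2$ in [1]. We allow any fixed $c\in(0,1]$.

Write $\hat\mu_U$ for the average over $U$. If $U$ is a prefix or suffix of the window, then $|\hat\mu_U-\hat\mu_W|$ is $|W\setminus U|/|W|$ times the difference being tested. So after each step
$$|\hat\mu_U-\hat\mu_W|\le\sqrt{\Lambda/|U|}. \tag{4}$$

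HAT-ADWIN feeds the bit $[x_t=j,\,y_t=k]$ to a separate ADWIN for each cell, obtaining estimates $A_{jk}$. We take the gain to be that of the table $(A_{jk})$ normalized to sum 1. A leaf splits when its best gain exceeds the second best by $\epsilon=\sqrt{R^2\ln(1/\delta')/(2n)}$, where $R$ is the range of the gain.

Since the windows have different lengths, there are several possible choices for $n$. The most cautious is the length of the shortest window. We study this split test alone, without the replacement of the leaf by an alternate tree.

**3.2 Two misleading streams.** Informally, the next theorem says that even the cautious choice fails.

**THEOREM 3.1.** *Let $V=C=2$. For even $T\to\infty$ there are irrelevant streams of length $T$*

1. *with exactly one change, and*
2. *with speed at most $T^{-3/4}\ln^{3/2}T$,*

*on each of which the following holds with probability $1-o(1)$. At time $T$, all four windows have length at least $T/2$, and the gain is at least $\ln T/(10\sqrt T)$. In case 2 no window is ever cut.*

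For $n\ge T/2$ and $\delta'\ge T^{-O(1)}$ we have $\epsilon=O(\sqrt{\ln T/T})$. So the gain exceeds any constant multiple of $\epsilon$, even after a Bonferroni correction. If the other attributes are constant, the split test succeeds.

**LEMMA 3.1.** *Let $z_1,\dots,z_T$ be independent bits with means at most $T^{-1/5}$. Suppose that for some $\mu$ and a constant $B$, every interval $I$ satisfies $|\sum_{t\in I}(Ez_t-\mu)|\le B\sqrt{|I|}$. Then with probability $1-o(1)$ ADWIN never cuts its window.*

*Proof.* Let $\ell=\lfloor T^{1/10}\rfloor$. An interval of length at most $\ell$ has expected sum at most $T^{-1/10}$. Thus the first $\ell$ bits are zero with probability $1-o(1)$. Also, the probability that some such interval contains 12 ones is at most $T\cdot T^{-12/10}$.

For an interval longer than $\ell$, Bernstein's inequality bounds the probability of a deviation of $\sqrt{|I|}$ by $2\exp(-T^{1/20}/3)$. So with probability $1-o(1)$, every interval satisfies $|\hat\mu_I-\mu|\le(B+11)/\sqrt{|I|}$.

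On these events there is no first cut. Up to time $\ell$ the window is constant. Afterwards $\Lambda\ge2(B+11)^2$ for large $T$, so every partition has
$$|\hat\mu_{W_0}-\hat\mu_{W_1}|\le(B+11)\sqrt{2(1/|W_0|+1/|W_1|)}\le\epsilon_{cut}.\qquad∎$$

*Proof of Theorem 3.1.* In both streams, $x_t$ and $y_t$ are independent Bernoulli$(\theta_t)$ variables. All estimates below hold with probability $1-o(1)$.

*Case 1.* Let $r=T/2$. Take $\theta_t=r^{-1/4}$ for $t\le r$ and $\theta_t=0$ afterwards. Lemma 3.1 applies to cell $(1,1)$ with $\mu=0$ and $B=1$. Its window is never cut, so by Chebyshev's inequality $A_{11}=(1+o(1))/\sqrt{2T}$.

In every cell the last $r$ bits are equal. A constant window is never cut, so each final window contains those bits. By (4), the numbers $A_{01}$, $A_{10}$ and $1-A_{00}$ are all $O(\sqrt{\ln T/T})$.

After normalization, cell $(1,1)$ therefore has mass $u=(1+o(1))/\sqrt{2T}$. The product of its marginals is $v=O(\ln T/T)$. The gain is at least
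$$\psi(u,v)\ge(1-o(1))\,\ln T/\sqrt{8T}.$$

*Case 2.* Let $a=T^{-1/4}\sqrt{\ln T}$ and $\theta_t=a(1+\cos(a^2t))$. The speed is at most $a^3$.

Complementing the bits of cell $(0,0)$ does not affect its cuts. After doing so, each of the four bit streams has mean at most $4a$. That mean is a constant plus a combination of $\cos(a^2t)$ and $\cos(2a^2t)$ with coefficients $O(a)$. The sum of either cosine over an interval $I$ is $O(\min\{|I|,a^{-2}\})=O(\sqrt{|I|}/a)$. So Lemma 3.1 applies to all four cells, and the table is the empirical one.

By Chebyshev's inequality, cell $(1,1)$ has mass $(3/2+o(1))a^2$, and both its marginals are $(1+o(1))a$. The gain is at least $(\frac32\ln\frac32-\frac12-o(1))a^2\ge a^2/10$. ∎

## 4 Split Tests on Consecutive Pairs

**4.1 The pair statistic.** A *minor* $m$ consists of two values $j<j'$ and two classes $k<k'$. Within a window, let $N_m^+$ count the pairs of consecutive examples equal to $\{(j,k),(j',k')\}$, in either order. Let $N_m^-$ count those equal to $\{(j,k'),(j',k)\}$. Writing $x_+=\max(x,0)$, define
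$$S_m=\Big(|N_m^+-N_m^-|-2b\big(\sqrt{N_m^+}+\sqrt{N_m^-}\big)\Big)_+,\qquad S=\sum_mS_m .$$
We will see that $S$ is a lower confidence bound on the drift needed to explain the attribute away. Figure 1 shows the resulting test.

```
PAIRTEST(window of n examples, γ, δ)
1  Set all pair counts to 0
2  for each two consecutive examples (j,k), (j',k')
3     do if j ≠ j' and k ≠ k'
4           then m ← the minor with values j,j' and classes k,k'
5                if (j − j')(k − k') > 0 then increment N⁺[m]
6                                        else increment N⁻[m]
7  κ ← max(0, √((n−1)ρ(γ)) − 6√(ML))²
8  Split if S ≥ κ
```
Figure 1: The pair test

**4.2 Guarantee for a given table.** Let $P_m$ be the $2\times2$ submatrix of $P$ at minor $m$, and put
$$s(P)=2\sum_m|\det P_m| .$$
For binary variables this is $2|\mathrm{Cov}(x,y)|$. The next two theorems say that $s(P)$ is exactly the joint drift per example needed to imitate $P$.

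**THEOREM 4.1.** *On the event $\mathcal E$, the following hold for every time $t$ and every window of $n$ examples ending at $t$.*

1. *(False positives.) If the stream is irrelevant on the window, then $S\le J\le K$.*
2. *(False negatives.) If the distribution is $P$ throughout the window, then $S\ge(n-1)s(P)-12\sqrt{MnL}$.*

**THEOREM 4.2.** *Any test that splits with probability at least $3/4$ on $n$ i.i.d. examples from $P$ is fooled by some irrelevant stream with $J\le\big(\sqrt{(n-1)s(P)}+3\big)^2$.*

*Proof of Theorem 4.1.* Let $\mu_m^\pm=EN_m^\pm$. Suppose $S_m>0$ and, say, $N_m^+>N_m^-$. Then $\sqrt{N_m^+}>2b$, and
$$S_m=\big(\sqrt{N_m^+}-b\big)^2-\big(\sqrt{N_m^-}+b\big)^2\le\mu_m^+-\mu_m^- .$$
So $S_m\le|\mu_m^+-\mu_m^-|$ in all cases.

For an irrelevant stream, expanding the products gives
$$\mu_m^+-\mu_m^-=\sum_\tau\big[p_\tau(j)p_{\tau+1}(j')-p_\tau(j')p_{\tau+1}(j)\big]\big[q_\tau(k)q_{\tau+1}(k')-q_\tau(k')q_{\tau+1}(k)\big]. \tag{5}$$
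Taking absolute values and summing over $m$ proves part 1.

For part 2, we have
$$\mu_m^+=2(n-1)P(j,k)P(j',k'),\qquad \mu_m^-=2(n-1)P(j,k')P(j',k).$$
Let $\alpha_m\ge\beta_m$ be the square roots of these two numbers, so that $\alpha_m^2-\beta_m^2=2(n-1)|\det P_m|$. Factoring the definition of $S_m$ and using $\mathcal E$,
$$S_m\ge(\alpha_m+\beta_m-2b)_+\,(\alpha_m-\beta_m-4b)_+ . \tag{6}$$
It follows that
$$S_m\ge\alpha_m^2-\beta_m^2-6b(\alpha_m+\beta_m). \tag{7}$$
Indeed, if $\alpha_m-\beta_m\ge4b$ we expand (6), and otherwise the right side of (7) is nonpositive.

Each pair enters at most one count, so $\sum_m(\alpha_m^2+\beta_m^2)\le n$. By Cauchy–Schwarz, $\sum_m(\alpha_m+\beta_m)\le\sqrt{2Mn}$. Summing (7) proves part 2. ∎

*Proof of Theorem 4.2.* Draw $j_1,\dots,j_n$ independently from the attribute marginal $p$ of $P$. Given these values, form the irrelevant stream in which $p_t$ is the point mass at $j_t$ and $q_t=P(\cdot\mid j_t)$. Averaged over the draw, its examples are i.i.d. from $P$. So the average probability of splitting is at least $3/4$.

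The joint drift is $J=\sum_t\varphi(j_t,j_{t+1})$, where $\varphi(j,j')=\|P(\cdot\mid j)\wedge P(\cdot\mid j')\|\in[0,1]$. Each term has mean
$$\sum_{j\ne j'}p(j)p(j')\varphi(j,j')=s(P).$$
By Lemma 2.1, $J$ exceeds the stated bound with probability at most $2e^{-9/2}<1/4$. Hence some draw meets the bound and makes the test split with probability at least $1/2$. ∎

**4.3 Guarantee for a given gain.** A tree must recognize every table with large enough gain. The next theorem shows that the cheapest of these to imitate is diagonal, and it gives the sharp threshold for the number of changes.

**THEOREM 4.3.** *Let $0<\gamma\le\ln d$ and $K^*=(n-1)\rho(\gamma)$.*

1. *PAIRTEST is $\gamma$-sensitive. It resists every irrelevant stream with $J<\kappa=\big(\sqrt{K^*}-6\sqrt{ML}\big)_+^2$, and so every irrelevant stream with fewer than $\kappa$ changes.*
2. *Every $\gamma$-sensitive test is fooled by some irrelevant stream with at most $(\sqrt{K^*}+3)^2$ changes.*

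For fixed $V,C,\delta$ we have $ML=O(\ln n)$. Together with (3), this gives the following.

**COROLLARY 4.1.** *Fix $V,C,\delta$ and suppose $n\rho(\gamma)/\ln n\to\infty$. The largest $K$ for which some $\gamma$-sensitive test resists all irrelevant streams with at most $K$ changes is $(1+o(1))\,n\rho(\gamma)$. For $\gamma=\sqrt{R^2\ln(1/\delta)/(2n)}$, this number is*
$$(1+o(1))\,\frac{R\sqrt{8n\ln(1/\delta)}}{\ln n}.$$

To prove the theorem we need to pass from gain to minors with no loss in the constant. We use the following case of Holevo's bound [6].

> Let $w_j\in\mathbb R^C$ be unit vectors, let $p$ be a distribution on the indices $j$, and let $P(j,k)=p(j)w_j(k)^2$. Then $G(P)$ is at most the entropy of the eigenvalues of $\sum_jp(j)w_jw_j^{\mathsf T}$.

**LEMMA 4.1.** *Let $\sqrt P$ be the entrywise square root of a table $P$, and let $\lambda_1\ge\dots\ge\lambda_d$ be its squared singular values. Then*
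$$\rho(G(P))\le1-\sum_i\lambda_i^2=2\sum_m\big(\det(\sqrt P)_m\big)^2 .$$

*Proof.* The $\lambda_i$ sum to $\|\sqrt P\|_F^2=1$. For each $j$ with $p(j)>0$, take $w_j(k)=\sqrt{P(k\mid j)}$. Then $\sum_jp(j)w_jw_j^{\mathsf T}=(\sqrt P)^{\mathsf T}\sqrt P$, so Holevo's bound gives $G(P)\le H(\lambda)$. The inequality now follows from the definition of $\rho$.

By the Cauchy–Binet formula, the squared $2\times2$ minors of $\sqrt P$ sum to $\sum_{i<i'}\lambda_i\lambda_{i'}$. This equals $(1-\sum_i\lambda_i^2)/2$. ∎

*Proof of Theorem 4.3.* Resistance follows from part 1 of Theorem 4.1.

For sensitivity, let $G(P)\ge\gamma$ and assume $\mathcal E$. By Lemma 4.1,
$$\sum_m(\alpha_m-\beta_m)^2=2(n-1)\sum_m\big(\det(\sqrt P)_m\big)^2\ge K^* .$$
By (6), $\alpha_m-\beta_m\le\sqrt{S_m}+4b$. The triangle inequality in $\mathbb R^M$ gives
$$\sqrt{K^*}\le\sqrt S+4b\sqrt M\le\sqrt S+6\sqrt{ML}.$$
So $S\ge\kappa$.

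For part 2, let $\lambda$ attain $\rho(\gamma)$. Let $P(i,i)=\lambda_i$ for $i\le d$, with all other entries zero. Then $G(P)=H(\lambda)\ge\gamma$ and $s(P)=\rho(\gamma)$. In the streams constructed in the proof of Theorem 4.2, both $p_t$ and $q_t$ are now the point mass at $j_t$. Hence $K=J$, and that theorem gives the bound. ∎

**4.4 Gradual drift.** The streams just used move in jumps. For streams that move slowly, we compare the pair counts with the marginal counts. Let $N_m^{\min}$ be the smallest of the marginal counts of the two values and two classes of minor $m$. Define
$$\hat\Delta=\max_m\frac{S_m}{2\big(\sqrt{N_m^{\min}}+b\big)^2}.$$

**THEOREM 4.4.** *Fix $V,C,\delta$. Suppose $\gamma\to0$ and $n\rho(\gamma)/\ln n\to\infty$. Then for large $n$:*

1. *The test that splits when $\hat\Delta\ge\sqrt\gamma/(3D^{3/2})$ is $\gamma$-sensitive. It resists every irrelevant stream of speed less than $\sqrt\gamma/(3D^{3/2})$.*
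2. *Every $\gamma$-sensitive test is fooled by some irrelevant stream of speed at most $\sqrt{11\gamma}$.*

*Proof.* For part 1, assume $\mathcal E$.

*Resistance.* The first bracket in (5) equals
$$p_\tau(j)\big(p_{\tau+1}(j')-p_\tau(j')\big)-p_\tau(j')\big(p_{\tau+1}(j)-p_\tau(j)\big),$$
so its absolute value is at most $\Delta$. It is also at most $p_\tau(j)+p_{\tau+1}(j)$, and likewise with $j'$. The same bounds hold for the second bracket. Hence $|\mu_m^+-\mu_m^-|$ is at most $2\Delta$ times each of the four expected marginal counts. It follows that $\hat\Delta\le\Delta$.

*Sensitivity.* Let $G(P)\ge\gamma$. The estimates below are uniform in $P$. Choose a cell $(j,k)$ whose term in (1) is at least $\gamma/D$. Put $u=P(j,k)$, $v=p(j)q(k)$ and $z=|u-v|$.

If $u\le2v$, then $\psi(u,v)\le z$ by (2). Otherwise $z\le u\le2z$, and since $v\ge u^2$ we get $\psi(u,v)\le u\ln(1/u)\le2z\ln(1/z)$. In both cases $z=\Omega(\gamma/\ln(1/\gamma))$. By (3) and the hypothesis, $nz/L$ and $n\gamma/L$ tend to infinity.

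Next,
$$u-v=\sum_{j'\ne j,\;k'\ne k}\big(P(j,k)P(j',k')-P(j,k')P(j',k)\big).$$
So some minor $m$ containing the cell has $w=|\det P_m|\ge z/D$. By (2),
$$\sqrt v\le z\sqrt{D/\gamma}\le D^{3/2}w/\sqrt\gamma .$$
As $P(j,k')P(j',k)\le v$, we have $\beta_m\le\sqrt{2nv}$. Also $\alpha_m\le\beta_m+\sqrt{2nw}$. Thus $b(\alpha_m+\beta_m)=o(nw)$, and (7) gives $S_m\ge(2-o(1))nw$.

Since $\min\{p(j),q(k)\}\le\sqrt v$, the denominator for $m$ is at most
$$4n\sqrt v+16b^2\le(4+o(1))\,nD^{3/2}w/\sqrt\gamma .$$
Therefore $\hat\Delta\ge(1/2-o(1))\sqrt\gamma/D^{3/2}$.

For part 2, let $\Delta=\sqrt{11\gamma}$ and draw the $\theta_t$ independently and uniformly from $\{0,\Delta\}$. Let $x_t$ and $y_t$ be independent Bernoulli$(\theta_t)$ variables. Every draw is an irrelevant stream of speed at most $\Delta$. Averaged over the draw, the examples are i.i.d. with gain at least
$$\psi(\Delta^2/2,\Delta^2/4)\ge\Delta^2/11=\gamma .$$
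So some draw makes the test split with probability at least $1-\delta$. ∎

## 5 Synchronized Adaptive Windows

The first stream of Theorem 3.1 suggests a repair. Keep one ADWIN per cell, but compute all entries of the table on the shortest of the $D$ windows. Roughly speaking, this resists the optimal number of changes up to a factor $O(\ln t)$, for fixed $V,C,\delta$.

**THEOREM 5.1.** *On an irrelevant stream, with probability at least $1-\delta$ the following holds at every time $t$. Let the shortest window have length $n$, empirical table $Q$, and $K$ changes. Then*
$$K+1\ge\frac{n\,\rho(G(Q))}{98\,D^2L}.$$

*Proof.* Assume $\mathcal E$, and let $I$ be the shortest window. Fix a cell $(j,k)$ with current window $W\supseteq I$. Let $I'\subseteq I$ be an interval without changes, ending at time $t'$, and let $U$ be the prefix of $W$ ending at $t'$.

Both $I'$ and $U$ were suffixes of the cell's window at time $t'$, and $|U|\ge|I'|$. Apply (4) twice at time $t'$ and once at time $t$. As $\Lambda\le L$, we get
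$$|\hat\mu_{I'}-A_{jk}|\le3\sqrt{L/|I'|}.$$
By $\mathcal E$, the true probability of the cell on $I'$ is within $2b/\sqrt{|I'|}\le3\sqrt{L/|I'|}$ of $\hat\mu_{I'}$.

Let $\tau$ be uniform on $I$. Summing over the $K+1$ stationary intervals gives
$$\mathrm{Var}\,P_\tau(j,k)\le E\big(P_\tau(j,k)-A_{jk}\big)^2\le v:=36(K+1)L/n .$$
So $p_\tau(j)$ has standard deviation at most $C\sqrt v$, and $q_\tau(k)$ has standard deviation at most $V\sqrt v$.

Let bars denote averages over $I$. By irrelevance,
$$|\bar P(j,k)-\bar p(j)\bar q(k)|=|\mathrm{Cov}(p_\tau(j),q_\tau(k))|\le Dv .$$
Hence $\|\sqrt{\bar P}-\sqrt{\bar p\otimes\bar q}\|_F^2\le D^2v$. By $\mathcal E$, we also have $\|\sqrt Q-\sqrt{\bar P}\|_F^2\le2DL/n$.

Thus $\sqrt Q$ is within distance $7D\sqrt{(K+1)L/n}$ of a matrix of rank one. By the Eckart–Young theorem, its squared singular values satisfy $1-\lambda_1\le49D^2(K+1)L/n$. Finally, Lemma 4.1 gives $\rho(G(Q))\le1-\lambda_1^2\le2(1-\lambda_1)$. ∎

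Synchronization does not help on the second stream of Theorem 3.1, where no window is cut. That stream has speed at most $n^{-3/4}\ln^{3/2}n$. At the Hoeffding sensitivity, the test of Theorem 4.4 resists speeds of order $n^{-1/4}$.

## 6 Time and memory

On a growing window, the pair statistic needs $2M$ counters per attribute and a copy of the previous example. For a binary attribute and two classes, this is two counters. Each example updates at most one of them per attribute, and evaluating $S$ or $\hat\Delta$ takes $O(M)$ operations.

The test can be required in addition to the usual Hoeffding condition. Taking $\gamma=\epsilon$ introduces no new parameter. Theorem 4.1 holds for all windows at once, so the window may be chosen from the data. With $A$ attributes, one replaces $\delta$ by $\delta/A$.

We have run no experiments. The correction $6\sqrt{ML}$ is not optimized, and at the Hoeffding sensitivity $\kappa$ is positive only for very long windows.

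## 7 Related Work

That pooling independent populations creates association goes back to Yule [18]. Treating time as the confounder turns our problem into a test of conditional independence. Shah and Peters [15] show that such testing is impossible without restrictions when the conditioning variable is continuous. Theorem 4.2 uses a simple form of their idea of hiding the dependence in the conditioning variable. Theorem 4.1 shows that, to first order, no other way of hiding it uses less joint drift.

Neykov, Balakrishnan and Wasserman [11], and Kim et al. [8], obtain minimax rates for conditional independence testing under smoothness assumptions. The closest work on streams is that of Podkopaev et al. [12]. Their sequential independence test pairs consecutive observations and remains valid under drift if only one marginal changes within each pair. In our terms, this is zero joint drift within pairs. Our results allow both marginals to move, and they determine with the exact leading constant how much joint drift any test can tolerate.

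Removing a trend by successive differences is due to von Neumann et al. [16], and comparing two counts of pairs recalls McNemar's test [10]. Wang, Brown, Cai and Levine [17] determine how a rough mean limits variance estimation. The random perturbation in part 2 of Theorem 4.4 is in the spirit of their lower bound.

The ingredients of Lemma 4.1 come from quantum information. Salvail, Schaffner and Sotáková [14] compare the entanglement of the state $\sqrt P$ with the mutual information of $P$. Ekert et al. [4] measure $\sum_i\lambda_i^2$ by swapping two copies of a state, and two consecutive examples play the role of those copies here. Harremoës and Topsøe [5] describe the exact relation between entropy and $\sum_i\lambda_i^2$.

Within stream mining, Rutkowski et al. [13] point out that Hoeffding's bound does not directly apply to information gain. Their concern is sampling noise, whereas the gain in Theorem 3.1 comes from drift. Komiyama, Fouché and Honda [9] bound the estimation error of a single ADWIN under abrupt and gradual change. Sections 3 and 5 concern the dependence that appears when several ADWINs are combined into a table.

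## 8 Conclusions and Future Work

We have determined how much drift is needed to force a split on an attribute that is irrelevant at every instant. Separate adaptive counters can be fooled by one change. In the regime of Corollary 4.1, the best test of sensitivity $\gamma$ withstands $(1+o(1))\,n\rho(\gamma)$ changes, and counting consecutive pairs attains this. For small $\gamma$, the best test withstands gradual drift of speed $\Theta(\sqrt\gamma)$.

Three questions remain. The first is the exact constant for gradual drift. The second is the exact number of changes needed to imitate a given non-diagonal table, for which we know only the exact joint drift. The third is how much drift is needed to reverse the ranking of two attributes that are both relevant.
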